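# Beyond Causal Contributions: Sharp Bounds on Average Effects among Positively and Negatively Affected Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakami and Tian (2026) split the conditional average causal effect into a positive and a negative contribution, P-CACE and N-CACE. Each contribution is the product of the proportion of subjects affected in one direction and their average effect. We ask what the data reveal about the second factor: how much do the harmed lose, and how much do the beneficiaries gain? Dividing the known bounds on a contribution by the known bounds on a proportion can be loose by an arbitrarily large factor at either end. For a binary treatment and a continuous outcome, we determine the joint identified set of both contributions and both proportions, up to closure. Its lower boundary is obtained by replacing the integrand in the bound of Kawakami and Tian with its maximum over a sliding window. This yields explicit sharp bounds on the average effects among affected subjects. We also give sharp bounds under conditional monotonicity, for whole populations, and for shifts of a continuous treatment.

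**Keywords:** Causal effect heterogeneity · Positive and negative causal contributions · Treatment harm rate · Sharp bounds

## 1 Introduction

A treatment that helps on average may harm some of the people who receive it. One line of work measures this by counting subjects, through the treatment benefit rate (TBR) and the treatment harm rate (THR) [Shen et al., 2013; Yin et al., 2018; Kallus, 2022]. Kawakami and Tian [2026] instead add up gains and losses. Their measures P-CACE and N-CACE are the expected positive and negative parts of $Y_1-Y_0$ given covariates.

Neither approach tells a patient how large a loss would be if one occurred. For example, N-CACE equals $0.1$ when half of the subjects lose $0.2$, and also when one percent of them lose $10$. Kawakami and Tian point out that a contribution is an average effect among affected subjects multiplied by their prevalence, and they bound the product.

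In this paper, we bound the average effect among affected subjects itself. This is a ratio of two unidentified quantities. Sharp bounds are known for each, but the joint distributions that attain them can differ. We therefore need to know which contributions and rates can occur together.

First, we characterize all combinations of TBR, THR, and the principal stratum proportions of Kawakami and Tian that are compatible with the data (Theorem 1).

Next, we solve the trade-off between the number of subjects harmed and their total loss (Theorem 2). If $F_0$ and $F_1$ are the distribution functions of the potential outcomes, then for every $\lambda\ge0$,

$$
\min\{\text{N-CACE}+\lambda\,\text{THR}\}=\int\max_{y\le z\le y+\lambda}\{F_1(z)-F_0(z)\}_+\,dy .
$$

At $\lambda=0$ this is the lower bound of Kawakami and Tian. After division by $\lambda$, its limit as $\lambda\to\infty$ is the bound of Makarov [1981].

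We then derive the joint identified set (Theorem 3) and sharp bounds on the average effects among affected subjects, without and with monotonicity (Theorems 4 and 5). Finally, we treat population averages and stochastic interventions (Theorem 6) and work out two examples. Estimation is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Notation and Background

We write $a_+=\max\{a,0\}$. For measures, $\mu\wedge\nu$ is the largest measure below both, and $\mu|_J$ is the restriction to $J$. Let $g$ be a continuous function of bounded variation that vanishes at $\pm\infty$. We write $dg$ for its Stieltjes measure and $(dg)^\pm$ for the Jordan parts. Both parts have the same mass $V(g)$, which is half the total variation of $g$.

**Structural causal models.** We use the structural causal model (SCM) $Y:=f_Y(X,W,U_Y)$, $X:=f_X(W,U_X)$, $W:=f_W(U_W)$, with measurable structural functions and potential outcomes $Y_x$.

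**Assumption 1 (Conditional exogeneity).** For each treatment level $x$ considered, $Y_x$ is independent of $X$ given $W$, and positivity holds. Thus the law of $Y_x$ given $W=w$ is that of $Y$ given $X=x,W=w$.

**Assumption 2 (Continuous outcome).** These laws have no atoms and have finite means.

Until Section 4 the treatment is binary, and we condition on $W=w$ without displaying it. Let $\mu_x$, $F_x$, and $Q_x$ be the law, distribution function, and quantile function of $Y_x$. A *joint law* means a law of $(Y_0,Y_1)$ with marginals $\mu_0,\mu_1$. Every joint law arises from an SCM that satisfies Assumption 1 and reproduces the data. Bounds are *sharp* if they equal the infimum and supremum over compatible models.

**Contributions and rates.** Kawakami and Tian [2026] call a subject negatively affected at $y$ if $Y_1<y\le Y_0$, and positively affected at $y$ if $Y_0<y\le Y_1$. We denote the proportions of these strata by $h_N(y)$ and $h_P(y)$. They satisfy $h_N-h_P=F_1-F_0$. The contributions are

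$$
N=\text{N-CACE}=\int h_N\,dy=\mathbb E(Y_0-Y_1)_+,\qquad P=\text{P-CACE}=\int h_P\,dy=N+\tau,
$$

where $\tau=\mathbb E[Y_1-Y_0]$. The rates THR and TBR are $r_N=\mathbb P(Y_1<Y_0)$ and $r_P=\mathbb P(Y_0<Y_1)$. We use the identified quantities

$$
g_N=(F_1-F_0)_+,\qquad g_P=(F_0-F_1)_+,\qquad m_N=\max g_N,\qquad m_P=\max g_P,
$$

$$
\omega=\mu_0\wedge\mu_1,\qquad \delta=1-\omega(\mathbb R).
$$

**Known bounds.** The separate sharp bounds are

$$
\int g_N\,dy\le N\le\int\min\{1-F_0,F_1\}\,dy,\qquad m_N\le r_N\le1-m_P. \tag{1}
$$

For the first pair see Kawakami and Tian [2026], and also Tetenov [2012] and Kaji and Cao [2023]. For the second see Makarov [1981], Frank et al. [1987], and Fan and Park [2010]. The classical coupling inequality gives $r_N+r_P\ge\delta$. Kawakami and Tian show that $N=\int g_N\,dy$ under the following condition.

**Assumption 3 (Conditional monotonicity).** For every $y$, either $h_N(y)=0$ or $h_P(y)=0$.

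**Related work.** Kaji and Cao [2023] bound average effects in subgroups defined by the rank of $Y_0$. Those subgroups have known size, whereas ours do not. Firpo and Ridder [2019] show that pointwise sharp bounds need not give sharp bounds on functionals of the effect distribution. Ji et al. [2023] and Ober-Reynolds [2023] express general bounds as optimal transport problems to be solved numerically.

The cost in Theorem 2 is concave on each side of the diagonal. Transport with such costs decomposes into layers [McCann, 1999; Boerma et al., 2024]. Boerma et al. treat finitely many types and allow one-sided and fixed costs. Our proof also works level by level. To our knowledge, the window formula, the joint identified set of rates and contributions, and the resulting sharp bounds are new.

## 3 Average Effects among Affected Subjects

**Definition 1 (P-AEA and N-AEA).** The average effects among the positively and the negatively affected subjects are

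$$
\text{P-AEA}=\mathbb E[Y_1-Y_0\mid Y_0<Y_1]=\frac{P}{r_P},\qquad
\text{N-AEA}=\mathbb E[Y_0-Y_1\mid Y_1<Y_0]=\frac{N}{r_N}.
$$

Each is defined, and is bounded below, over the joint laws for which its denominator is positive.

### 3.1 Principal strata and the rates of benefit and harm

**Definition 2 (Admissible proportions).** A function $h_N$ is *admissible* if $h_N\ge g_N$, it vanishes at $\pm\infty$, and both $F_0+h_N$ and $F_1-h_N$ are nondecreasing. For such a function we put

$$
h_P=h_N+F_0-F_1,\qquad \rho=\mu_0\wedge\mu_1\wedge(\mu_0+dh_N)\wedge(\mu_1-dh_N).
$$

An admissible function is continuous and has bounded variation. Admissibility is the known condition for prescribing a copula along a curve. Total variation also appears in the extremal copulas of Kokol Bukovšek et al. [2023] and Ouyang et al. [2024] for that problem. The next theorem determines the rates that can accompany a given $h_N$.

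**Theorem 1 (Strata and rates).** *Under Assumptions 1 and 2, a triple $(h_N,r_N,r_P)$ is generated by a joint law if and only if $h_N$ is admissible and the numbers $a=r_N-V(h_N)$ and $b=r_P-V(h_P)$ satisfy*

$$
0\le a\le\rho\{h_N>0\},\qquad 0\le b\le\rho\{h_P>0\},\qquad a+b\le\rho\{h_N+h_P>0\}. \tag{2}
$$

Thus the area under $h_N$ is the total loss, and half its total variation is the smallest proportion of subjects who can bear that loss.

### 3.2 The trade-off between a contribution and its rate

For $\lambda\ge0$, define

$$
A_N(\lambda)=\int\max_{y\le z\le y+\lambda}g_N(z)\,dy,\qquad A_P(\lambda)=\int\max_{y\le z\le y+\lambda}g_P(z)\,dy .
$$

**Theorem 2 (Window formula).** *Under Assumptions 1 and 2, for every $\lambda\ge0$,*

$$
\min\,(N+\lambda r_N)=A_N(\lambda),\qquad \min\,(P+\lambda r_P)=A_P(\lambda),
$$

*where the minima are over all joint laws. Each is attained by a joint law with $r_N+r_P=\delta$.*

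The minimizing $h_N$ is obtained by filling each valley of $g_N$ up to the level at which its width reaches $\lambda$. Filling a valley adds area and removes variation, so fewer subjects are harmed but they lose more in total.

We define two nonincreasing functions, which may take the value $+\infty$:

$$
\ell_N(r)=\sup_{\lambda\ge0}\{A_N(\lambda)-\lambda r\},\qquad \ell_P(r)=\sup_{\lambda\ge0}\{A_P(\lambda)-\lambda r\}.
$$

Theorem 2 gives $N\ge\ell_N(r_N)$ and $P\ge\ell_P(r_P)$.

### 3.3 The joint identified set

Let $\nu$ be an atomless measure of mass at least $r$. We write $T_r(\nu)$ and $B_r(\nu)$ for the integrals of $y$ over its top and bottom portions of mass $r$. Define

$$
u(r_N,r_P)=\sup_J\big\{T_{r_N}(\mu_0-\omega|_J)-B_{r_N}(\mu_1-\omega|_J)\big\},
$$

where $J$ ranges over the intervals with $\omega(J)=1-r_N-r_P$. This is a search over one parameter. The interval $J$ holds the outcomes of the unaffected subjects.

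**Theorem 3 (Joint identified set).** *Under Assumptions 1 and 2, the closure $K$ of the set of attainable triples $(r_N,r_P,N)$ consists exactly of the triples satisfying*

$$
r_N\ge m_N,\qquad r_P\ge m_P,\qquad \delta\le r_N+r_P\le1, \tag{3}
$$

$$
\max\{\ell_N(r_N),\ \ell_P(r_P)-\tau\}\le N\le u(r_N,r_P). \tag{4}
$$

Since $P=N+\tau$, this describes both contributions and both rates together. It also settles when the two lower bounds in (1) are compatible.

**Corollary 1.** *The smallest $N$ in $K$ at the harm rate $r_N=m_N$ is the area under the least unimodal majorant of $g_N$. It equals $\int g_N\,dy$ if and only if $g_N$ is unimodal.*

Here unimodal means that every superlevel set is an interval or is empty.

### 3.4 Bounding P-AEA and N-AEA

We state the results for N-AEA. Exchanging the two treatments gives those for P-AEA. If $m_P=1$, no subject can be harmed, so we exclude that case.

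**Theorem 4 (Sharp bounds).** *Suppose Assumptions 1 and 2 hold and $m_P<1$. The sharp lower bound of N-AEA is the largest solution $\lambda\ge0$ of*

$$
A_P(\lambda)=\tau+\lambda. \tag{5}
$$

*The solution is unique if $m_N>0$. The sharp upper bound is*

$$
\frac1{m_N}\int_0^{m_N}\{Q_0(1-v)-Q_1(v)\}\,dv, \tag{6}
$$

*read as $\operatorname{ess\,sup}Y_0-\operatorname{ess\,inf}Y_1$ if $m_N=0$. Every value strictly between the bounds is attained.*

The upper bound is a difference of trimmed means, in the spirit of Lee [2009], with Makarov's bound as the trimming fraction. The lower bound on the average *loss* is governed by $g_P$, the lower bound on the *positively* affected stratum. The reason is that losses can be spread thinly only if the gains are concentrated on few subjects.

**Remark.** Replacing $Y_1$ by $Y_1+c$ gives sharp bounds on $\mathbb E[Y_0-Y_1-c\mid Y_0-Y_1>c]$. This is the mean excess loss of the subjects counted by the measure $\text{THR}_c$ of Yin et al. [2018].

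Monotonicity identifies the contributions, but in general it does not identify their factors.

**Theorem 5 (Sharp bounds under monotonicity).** *Under Assumptions 1–3, the identified set of $(r_N,r_P)$ is the rectangle*

$$
\big[V(g_N),\ \mu_0\{g_N>0\}\big]\times\big[V(g_P),\ \mu_0\{g_P>0\}\big].
$$

*If $m_N>0$, the identified set of N-AEA is therefore*

$$
\left[\frac{\int g_N\,dy}{\mu_0\{g_N>0\}},\ \frac{\int g_N\,dy}{V(g_N)}\right].
$$

*Rank preservation attains the lower endpoint. The interval is a single point if and only if $\omega\{g_N>0\}=0$.*

Assumption 3, as stated, is weaker than rank preservation. For instance, it holds whenever $Y_1\ge Y_0$ almost surely. Among the models that satisfy it, rank preservation gives the largest number of harmed subjects and the smallest average loss.

## 4 Average Effects among Affected Subjects under Stochastic Interventions

We now restore the covariates and allow a continuous treatment. As in Kawakami and Tian [2026], a pair of treatments $(X^{\pi_0},X^{\pi_1})$ is drawn from a kernel $\kappa(dx_0,dx_1\mid w)$, independently of the potential outcomes given $W=w$. Define

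$$
\text{N-AEA}(\kappa)=\mathbb E\big[Y_{X^{\pi_0}}-Y_{X^{\pi_1}}\ \big|\ Y_{X^{\pi_1}}<Y_{X^{\pi_0}}\big].
$$

This is their population measure N-PICE divided by the probability of harm.

For each $(x_0,x_1,w)$, apply the notation of Section 3 to the laws of $Y_{x_0}$ and $Y_{x_1}$ given $W=w$. Put

$$
D(\lambda)=A_P(\lambda)-\tau-\lambda,\qquad
C(\lambda)=\max_{m_N\le r\le1-m_P}\int_0^r\{Q_0(1-v)-Q_1(v)-\lambda\}\,dv. \tag{7}
$$

A bar denotes the average over $\kappa$ and $W$.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, both $Y_{X^{\pi_0}}$ and $Y_{X^{\pi_1}}$ are integrable, and the probability of harm is positive. For every $\kappa$,*

$$
\sup\{\lambda\ge0:\bar D(\lambda)\ge0\}\ \le\ \text{N-AEA}(\kappa)\ \le\ \inf\{\lambda\ge0:\bar C(\lambda)\le0\}, \tag{8}
$$

*where $\inf\emptyset=\infty$. Both bounds are sharp when $X^{\pi_1}=X^{\pi_0}+d$ for a constant $d\ne0$.*

Sharpness covers the single shift $(X,X+d)$ and the double shift $(X-d,X+d)$. Taking $X^{\pi_0}=0$ and $d=1$ gives sharp population bounds for a binary treatment with covariates. Omitting the average over $W$ gives the conditional versions.

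**Remark.** Sharpness can fail for other kernels. Let $Y_0\sim\text{Unif}(0,1)$ and $Y_1\sim\text{Unif}(1/2,3/2)$, and let $\kappa$ give equal weight to $(0,1)$ and $(1,0)$. Then $\bar D(\lambda)=(1-3\lambda)/4$, so the lower bound in (8) is $1/3$. However, $\text{N-AEA}(\kappa)=\mathbb E|Y_1-Y_0|/\mathbb P(Y_1\ne Y_0)\ge1/2$.

## 5 Application to Two Examples

We compare the sharp bounds with the *ratio bounds*, obtained by dividing the separate bounds in (1).

**Example 1 (A small location shift).** Let $Y_0\sim\mathcal N(0,1)$ and $Y_1\sim\mathcal N(\theta,1)$ with $\theta>0$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Then $m_P=2\Phi(\theta/2)-1$, and Theorem 4 gives

$$
\theta\le\text{P-AEA}\le\theta+\frac{2\phi(\Phi^{-1}(m_P))}{m_P}.
$$

As $\theta\to0$, the sharp upper bound is asymptotic to $2\sqrt{2\log(1/\theta)}$. The ratio bound is asymptotic to $2/\theta$.

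**Example 2 (Interleaved outcomes).** Fix an integer $k\ge2$. Let $Y_0$ be uniform on $\bigcup_{j=0}^{k-1}[2j,2j+1]\cup[2k+1,2k+2]$, and let $Y_1$ be uniform on the rest of $[0,2k+2]$. Then $g_P$ consists of $k$ adjacent triangles of base $2$ and height $1/(k+1)$, and $g_N$ is one such triangle. For $0\le\lambda\le2$,

$$
(k+1)A_P(\lambda)=k+k\lambda-\tfrac14(k-1)\lambda^2,\qquad (k+1)\tau=k-1.
$$

Theorem 4 gives

$$
\frac{2}{1+\sqrt k}\le\text{N-AEA}\le2k,
$$

whereas the lower ratio bound is $1/k$. The sharp lower bound is reached at the harm rate $\sqrt k/(k+1)$, which lies strictly between the Makarov bounds.

**Results.** The two examples show that each ratio bound can be loose by an unbounded factor. Table 1 gives numerical values.

*Table 1. Bounds in the two examples.*

| Measure | Ratio bounds | Sharp bounds | Sharp under Assumption 3 |
|---|---|---|---|
| P-AEA, Example 1, $\theta=0.1$ | $[0.10,\ 21.3]$ | $[0.10,\ 4.41]$ | $[0.10,\ 2.51]$ |
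| N-AEA, Example 2, $k=9$ | $[0.11,\ 46]$ | $[0.50,\ 18]$ | $\{1\}$ |

## 6 Conclusion

P-CACE and N-CACE combine the number of affected subjects with the size of their effects. We have determined how far the outcome distributions can separate these two factors. The bounds of Theorem 4 use only the conditional distribution functions already needed for P-CACE and N-CACE, so they can be reported alongside those measures. They show whether a small N-CACE is compatible with severe losses for a few subjects.

The results assume atomless outcomes and impose no smoothness on individual dose-response curves. For stochastic interventions other than shifts, we have proved that the bounds are valid, and they need not be sharp.

## References

- Ambrosio, L., Fusco, N., and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.
- Beiglböck, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 44.
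- Boerma, J., Tsyvinski, A., Wang, R., and Zhang, Z. (2024). Composite sorting. arXiv:2303.06701.
- Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13.
- Duval, V., Aujol, J.-F., and Gousseau, Y. (2009). The TVL1 model: a geometric point of view. *Multiscale Modeling & Simulation*, 8.
- Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26.
- Firpo, S. and Ridder, G. (2019). Partial identification of the treatment effect distribution and its functionals. *Journal of Econometrics*, 213.
- Frank, M. J., Nelsen, R. B., and Schweizer, B. (1987). Best-possible bounds for the distribution of a sum: a problem of Kolmogorov. *Probability Theory and Related Fields*, 74.
- Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
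- Kaji, T. and Cao, J. (2023). Assessing heterogeneity of treatment effects. arXiv:2306.15048.
- Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS*, 35.
- Kawakami, Y. and Tian, J. (2026). Beyond conditional average effects: quantifying positive and negative causal contributions. arXiv:2602.08647.
- Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.
- Kokol Bukovšek, D., Mojškerc, B., and Stopar, N. (2023). Exact upper bound for copulas with a given diagonal section. arXiv:2308.02220.
- Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Review of Economic Studies*, 76.
- Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 26.
- McCann, R. J. (1999). Exact solutions to the transportation problem on the line. *Proceedings of the Royal Society A*, 455.
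- Ober-Reynolds, D. (2023). Estimating functionals of the joint distribution of potential outcomes with optimal transport. arXiv:2311.09435.
- Ouyang, Y., Sun, Y., and Zhang, H.-P. (2024). On the pointwise supremum of the set of copulas with a given curvilinear section. arXiv:2412.20629.
- Shen, C., Jeong, J., Li, X., Chen, P.-S., and Buxton, A. (2013). Treatment benefit and treatment harm rate to characterize heterogeneity in treatment effect. *Biometrics*, 69.
- Tetenov, A. (2012). Identification of positive treatment effects in randomized experiments with non-compliance. Working paper.
- Yin, Y., Liu, L., and Geng, Z. (2018). Assessing the treatment effect heterogeneity with a latent variable. *Statistica Sinica*, 28.

## Appendix A: Estimation Methods

The bounds of Theorem 4 can be estimated by substituting estimates $\hat F_x(y)$ of $\mathbb P(Y_x<y)$ into (5) and (6), with suprema in place of maxima. The estimates may be step functions. The next result shows that the estimated bounds inherit their uniform convergence rate.

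**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let the true and estimated distributions be supported in one interval of length $R$, with $\|\hat F_x-F_x\|_\infty\le\varepsilon<m_N/2$ for $x=0,1$. Then the estimated equation (5) has a solution in $[0,R]$. Every such solution is within $6R\varepsilon/m_N$ of the sharp lower bound. The estimate of (6) is within $6R\varepsilon/m_N$ of the sharp upper bound.*

## Appendix B: Proofs

We use the coarea formula $|dg|(E)=\int|d\mathbb I_{\{g>t\}}|(E)\,dt$, valid for functions $g$ of bounded variation and Borel sets $E$ [Ambrosio et al., 2000, Theorem 3.40]. When $g$ is also continuous, nonnegative, and vanishes at $\pm\infty$, it has two consequences.

- **(C1)** We have $|dg|(\{g=0\})=0$, because $d\mathbb I_{\{g>t\}}$ is carried by $\{g=t\}$.
- **(C2)** If, for each $t>0$, the set $\{g>t\}$ is a union of $k_t$ intervals with disjoint closures, then $V(g)=\int_0^\infty k_t\,dt$.

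### Proof of Theorem 1

Let $h_N$ be admissible, so that $-\mu_0\le dh_N\le\mu_1$. Let $f_0,f_1,e$ be the densities of $\mu_0,\mu_1,dh_N$ with respect to $\mu_0+\mu_1$. Then $dh_P$ has density $e+f_0-f_1$. The identity $s_++t_+=\max\{0,s,t,s+t\}$ gives

$$
f_0-(-e)_+-(e+f_0-f_1)_+=\min\{f_0,f_1,f_0+e,f_1-e\}=f_1-e_+-(f_1-f_0-e)_+ .
$$

Therefore

$$
\mu_0=(dh_N)^-+(dh_P)^++\rho,\qquad \mu_1=(dh_N)^++(dh_P)^-+\rho. \tag{9}
$$

*Necessity.* Fix a joint law. The functions $F_0+h_N$ and $F_1-h_N$ are the distribution functions of $\min(Y_0,Y_1)$ and $\max(Y_0,Y_1)$. Also $h_N\ge g_N$, because $h_N,h_P\ge0$. Hence $h_N$ is admissible.

Let $\alpha_x$ and $\beta_x$ be the laws of $Y_x$ restricted to the events $\{Y_1<Y_0\}$ and $\{Y_0<Y_1\}$. Then $dh_N=\alpha_1-\alpha_0$ and $dh_P=\beta_0-\beta_1$. With $\sigma_N=\alpha_0\wedge\alpha_1$ and $\sigma_P=\beta_0\wedge\beta_1$, we have

$$
\alpha_0=(dh_N)^-+\sigma_N,\qquad \beta_0=(dh_P)^++\sigma_P .
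$$

Thus $\sigma_N$ and $\sigma_P$ have masses $a$ and $b$. Since $\alpha_0+\beta_0\le\mu_0$, (9) gives $\sigma_N+\sigma_P\le\rho$.

Let $Z$ be the closed set $\{h_N=0\}$, and fix a countable dense subset of it. Almost surely, the open interval $(Y_1,Y_0)$ contains no point of this subset, and hence no point of $Z$. On the event $\{Y_1<Y_0,\ Y_0\in Z\}$, the value $Y_0$ is then an endpoint of a component of $\mathbb R\setminus Z$. There are countably many such endpoints, so $\alpha_0(Z)=0$. Hence $\sigma_N$ is carried by $\{h_N>0\}$. In the same way $\sigma_P$ is carried by $\{h_P>0\}$, and (2) follows.

*Sufficiency.* By (2), there are measures $\sigma_N,\sigma_P$ of masses $a,b$, carried by $\{h_N>0\}$ and $\{h_P>0\}$, with $\sigma_N+\sigma_P\le\rho$. To construct them, first use the mass of $\rho$ that lies in only one of the two sets, and then share their intersection.

Couple $\alpha_0=(dh_N)^-+\sigma_N$ and $\alpha_1=(dh_N)^++\sigma_N$ by matching equal quantiles. Both measures are atomless and have mass $r_N$. The distribution function of $\alpha_1$ exceeds that of $\alpha_0$ by $h_N\ge0$. Hence the matched values satisfy $y_1\le y_0$, and equality forces $h_N(y_0)=0$. By (C1) and the choice of $\sigma_N$, equality has measure zero. This part of the population therefore consists of harmed subjects, and its stratum proportion is $h_N$.

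Couple $(dh_P)^++\sigma_P$ and $(dh_P)^-+\sigma_P$ in the same way, obtaining beneficiaries of mass $r_P$. Place $\rho-\sigma_N-\sigma_P$ on the diagonal. By (9), the three parts form the required joint law. ∎

### Proof of Theorem 2

*Lower bound.* If $Y_1<Y_0$, the window $[y,y+\lambda]$ meets $(Y_1,Y_0]$ exactly when $y\in(Y_1-\lambda,Y_0]$. By Fubini's theorem,

$$
N+\lambda r_N=\int\mathbb P\big([y,y+\lambda]\cap(Y_1,Y_0]\ne\emptyset\big)\,dy\ \ge\ \int\sup_{y\le z\le y+\lambda}h_N(z)\,dy\ \ge\ A_N(\lambda). \tag{10}
$$

*Attainment.* Write $g=g_N$. This function is admissible, because $F_0+g=\max(F_0,F_1)$ and $F_1-g=\min(F_0,F_1)$. Theorem 1 then settles the case $\lambda=0$.

For $\lambda>0$, call a closed interval of length $\lambda$ a window, and put

$$
h(y)=\min_{\text{windows }I\ni y}\ \max_{z\in I}g(z).
$$

This is the closing operation of mathematical morphology. Its connection with total variation penalties is familiar in image analysis [Duval et al., 2009]. Clearly $h\ge g$, and $h$ vanishes at $\pm\infty$.

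To check admissibility, let $y<y'$ and suppose $h(y)>h(y')$. Choose a window $[s,s+\lambda]$ containing $y'$ on which $g\le h(y')$. It cannot contain $y$, so $y<s\le y'$. The window $[y,y+\lambda]$ contains a point $z$ with $g(z)\ge h(y)$. This point lies outside $[s,s+\lambda]$, so $y\le z<s$. Since $g$ is admissible,

$$
h(y)-h(y')\le g(z)-g(s)\le F_0(s)-F_0(z)\le F_0(y')-F_0(y).
$$

Hence $F_0+h$ is nondecreasing. The reflected argument gives $h(y')-h(y)\le F_1(y')-F_1(y)$, so $F_1-h$ is nondecreasing too. Theorem 1 with $a=b=0$ now provides a joint law with $N=\int h\,dy$ and $r_N=V(h)$.

Fix $t>0$. The set $\{h\le t\}$ is the union of the windows contained in $\{g\le t\}$. Equivalently, it is the union of the components of $\{g\le t\}$ of length at least $\lambda$. Since $\{g>t\}$ is bounded, $\{h>t\}$ consists of finitely many bounded open intervals, say $k_t$, at mutual distances of at least $\lambda$. Moreover, a window meets $\{g>t\}$ if and only if it meets $\{h>t\}$. Writing $|\cdot|$ for length, we obtain

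$$
\Big|\Big\{y:\max_{[y,y+\lambda]}g>t\Big\}\Big|=|\{h>t\}|+\lambda k_t. \tag{11}
$$

Integrating over $t$ and using (C2) gives $A_N(\lambda)=\int h\,dy+\lambda V(h)$. Thus (10) is attained.

*Attainment with $r_N+r_P=\delta$.* If $\delta=0$, take $Y_1=Y_0$. Otherwise, apply the result just proved to the marginals $(\mu_x-\omega)/\delta$, whose distribution functions differ by $(F_1-F_0)/\delta$. These marginals are mutually singular, so their coupling has no ties. Multiply that coupling by $\delta$ and add $\omega$ on the diagonal.

The statements for $P$ follow by exchanging the treatments. ∎

### Two lemmas

The set $K$ is compact, and it is convex because joint laws can be mixed.

**Lemma 1 (Breaking ties).** *Suppose $(r_N,r_P,N)\in K$, $r_N'\ge r_N$, $r_P'\ge r_P$, and $r_N'+r_P'\le1$. Then $(r_N',r_P',N)\in K$.*

*Proof.* First suppose that the triple is attained. If $a=r_N'-r_N>0$, take a part $\sigma$ of the diagonal mass with total mass $a$. It is atomless, so its quantile function on $(0,a)$ is strictly increasing.

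Recouple $\sigma$ with itself as follows. Match level $v+\varepsilon$ of $Y_0$ with level $v$ of $Y_1$ for $0<v<a-\varepsilon$. Match the bottom mass $\varepsilon$ of $Y_0$ with the top mass $\varepsilon$ of $Y_1$. For small $\varepsilon$, this adds $a-\varepsilon$ to the harm rate and $\varepsilon$ to the benefit rate. It adds $T_\varepsilon(\sigma)-B_\varepsilon(\sigma)$ to $N$, which tends to zero with $\varepsilon$ by integrability.

Apply the reverse construction to a further diagonal part of mass $r_P'-r_P$, and let $\varepsilon\to0$. For a general point of $K$, apply this argument to attained triples converging to it. If necessary, scale the two increments by factors tending to one so that they fit in the diagonal mass. ∎

The second lemma is a standard fact about the convex order; compare the shadow of an atom in Beiglböck and Juillet [2016].

**Lemma 2.** *For every measure $\sigma\le\omega$, there is an interval $J$ with $\omega(J)=\sigma(\mathbb R)$ such that $\int_J f\,d\omega\le\int f\,d\sigma$ for all convex $f$ of at most linear growth.*

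*Proof.* Let $m=\sigma(\mathbb R)$, which we may take to be positive. The first moment of $\sigma$ lies in $[B_m(\omega),T_m(\omega)]$. If it is an endpoint, $\sigma$ is itself the bottom or top portion of $\omega$, and we are done.

Otherwise, slide a quantile block of mass $m$ through $\omega$. By continuity, there is a bounded interval $J$ such that $\omega|_J$ has the mass and first moment of $\sigma$. Let $l$ be the affine function agreeing with $f$ at the endpoints of $J$. On $J$ we have $f-l\le0$ and $\omega|_J-\sigma\ge0$. Outside $J$ both signs are reversed. Hence

$$
\int f\,d(\omega|_J-\sigma)=\int(f-l)\,d(\omega|_J-\sigma)\le0 .
$$

This proves the lemma. ∎

### Proof of Theorem 3

*Necessity.* The inequalities (3) were recalled in Section 2, and the lower bound in (4) follows from Theorem 2. All of them are preserved under limits.

For the upper bound, we use the standard identities

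$$
T_r(\nu)=\inf_s\Big\{rs+\int(y-s)_+\,d\nu\Big\},\qquad -B_r(\nu)=\inf_t\Big\{-rt+\int(t-y)_+\,d\nu\Big\}. \tag{12}
$$

Fix a joint law, and let $\sigma\le\omega$ be the law of $Y_0$ restricted to $\{Y_0=Y_1\}$. The outcome laws of the harmed subjects have mass $r_N$ and lie below $\mu_0-\sigma$ and $\mu_1-\sigma$. Thus

$$
N\le T_{r_N}(\mu_0-\sigma)-B_{r_N}(\mu_1-\sigma).
$$

Apply (12), and then Lemma 2 with $f(y)=(y-s)_++(t-y)_+$. We obtain one interval $J$ with $\omega(J)=1-r_N-r_P$ such that, for all $s,t$,

$$
N\le r_N(s-t)+\int(y-s)_+\,d(\mu_0-\omega|_J)+\int(t-y)_+\,d(\mu_1-\omega|_J). \tag{13}
$$

This property passes to limits of attained triples. Indeed, along a subsequence the endpoints of the intervals converge in $[-\infty,\infty]$, and dominated convergence applies because $\omega$ is atomless. Taking the infimum over $s,t$ in (13) gives $N\le u(r_N,r_P)$ throughout $K$.

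*Sufficiency.* Fix a triple satisfying (3) and (4). By convexity, it is enough to find two points of $K$ with the rates $(r_N,r_P)$, one with third coordinate at least $N$ and one with third coordinate at most $N$.

*The upper point.* Take any interval $J$ with $\omega(J)=1-r_N-r_P$. Such intervals exist by (3). The measures $\mu_x-\omega|_J$ have mass $r_N+r_P$. Let $G_x$ and $R_x$ be their distribution and quantile functions, so that $G_1-G_0=F_1-F_0$. Following the cyclic construction of Frank et al. [1987], couple them by

$$
(Y_0,Y_1)=\big(R_0(r_P+v),R_1(v)\big),\quad 0<v<r_N,
$$

$$
(Y_0,Y_1)=\big(R_0(v),R_1(r_N+v)\big),\quad 0<v<r_P .
$$

In the first group, $G_1(Y_0)\ge r_P+v-m_P\ge v$, so $Y_1\le Y_0$. In the second, $G_0(Y_1)\ge r_N+v-m_N\ge v$, so $Y_0\le Y_1$.

Add $\omega|_J$ on the diagonal. The resulting joint law has rates at most $r_N$ and $r_P$, and its negative contribution is $T_{r_N}(\mu_0-\omega|_J)-B_{r_N}(\mu_1-\omega|_J)$. Lemma 1 and the closedness of $K$ give $(r_N,r_P,u(r_N,r_P))\in K$.

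*The lower point.* Let $\psi(r)=\min\{n:(r,\delta-r,n)\in K\}$, with $\min\emptyset=\infty$. This function is convex and lower semicontinuous. By Theorem 2, it is finite somewhere, and for $\lambda\ge0$,

$$
\min_r\{\psi(r)+\lambda r\}=A_N(\lambda),\qquad \min_r\{\psi(r)-\lambda r\}=A_P(\lambda)-\tau-\lambda\delta .
$$

Such a function is the supremum of its affine minorants. Hence

$$
\psi(r)=\max\{\ell_N(r),\ \ell_P(\delta-r)-\tau\}.
$$

Let $r^*$ minimize $\psi$. The minimum is $L=A_N(0)=A_P(0)-\tau$. Both $\ell_N$ and $\ell_P-\tau$ are nonincreasing and at least $L$. It follows that $\psi(r)=\ell_N(r)$ for $r\le r^*$, and $\psi(r)=\ell_P(\delta-r)-\tau$ for $r\ge r^*$.

Let $r$ be the point of the nonempty interval $[\delta-r_P,r_N]$ closest to $r^*$. Then $\psi(r)$ equals $L$, $\ell_N(r_N)$, or $\ell_P(r_P)-\tau$. In each case $\psi(r)\le N$ by (4). Since $r\le r_N$ and $\delta-r\le r_P$, Lemma 1 gives $(r_N,r_P,\psi(r))\in K$. ∎

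### Proof of Corollary 1

By Theorem 3, the projection of $K$ on the coordinates $(r_N,N)$ contains a point with $r_N=m_N$, and none with a smaller rate. By Theorem 2 and compactness, the smallest $N$ at that rate is

$$
\lim_{\lambda\to\infty}\min_K\{N+\lambda(r_N-m_N)\}=\lim_{\lambda\to\infty}\{A_N(\lambda)-\lambda m_N\}.
$$

For $0<t<m_N$, let $I_t$ be the convex hull of $\{g_N>t\}$. The right side of (11), minus $\lambda$, equals

$$
|I_t|-\sum_G(|G|-\lambda)_+,
$$

where $G$ ranges over the bounded components of $\{g_N\le t\}$. This quantity is nonnegative and increases to $|I_t|$ as $\lambda\to\infty$. The limit above is therefore $\int_0^{m_N}|I_t|\,dt$, the area under the least unimodal majorant.

If $g_N$ is unimodal, this area is $\int g_N\,dy$. Otherwise, there are $y_1<y_2<y_3$ with $g_N(y_2)<\min\{g_N(y_1),g_N(y_3)\}$. By continuity, the majorant exceeds $g_N$ on a neighborhood of $y_2$, so its area is strictly larger. ∎

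### Proof of Theorem 4

We first show that, for $\lambda\ge0$, the functions in (7) satisfy

$$
\inf\,(N-\lambda r_N)=D(\lambda),\qquad \sup\,(N-\lambda r_N)=C(\lambda), \tag{14}
$$

where the extrema are over joint laws. This step does not require $m_P<1$.

By Lemma 1, any point of $K$ can be moved to $r_N=1-r_P$ without changing $N$ or $r_P$. The infimum is therefore $\min(P+\lambda r_P)-\tau-\lambda$, which is $D(\lambda)$ by Theorem 2.

For the supremum, put

$$
\Psi(r)=T_r(\mu_0)-B_r(\mu_1)=\int_0^r\{Q_0(1-v)-Q_1(v)\}\,dv .
$$

Every joint law has $N\le\Psi(r_N)$ and $m_N\le r_N\le1-m_P$. Conversely, Theorem 3 gives $(r,1-r,\Psi(r))\in K$ for every $r$ in this range. This proves (14).

*Lower bound.* Since $m_P<1$, some joint law has $r_N>0$. By (14), $D$ is continuous and nonincreasing, $D(0)\ge0$, and $D(\lambda)\to-\infty$.

We linearize the ratio as in Dinkelbach [1967]. Because $r_N=0$ implies $N=0$, we have $N/r_N\ge\lambda$ for all joint laws with $r_N>0$ if and only if $D(\lambda)\ge0$. The infimum of the ratio is thus the largest zero of $D$, as asserted in (5). Since $r_N\ge m_N$, (14) also gives

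$$
D(\lambda')\le D(\lambda)-m_N(\lambda'-\lambda)\qquad(\lambda'\ge\lambda). \tag{15}
$$

Hence the zero is unique when $m_N>0$.

*Upper bound.* The function $\Psi(r)/r$ is nonincreasing, so $N/r_N\le\Psi(r_N)/r_N$ is at most (6). The points $(r,1-r,\Psi(r))\in K$ show sharpness. We take $r=m_N$ if $m_N>0$, and let $r\downarrow0$ otherwise.

Finally, the ratio varies continuously along mixtures of two joint laws with positive harm rates. All intermediate values are therefore attained. ∎

### Proof of Theorem 5

Since $h_N-h_P=F_1-F_0$, Assumption 3 holds exactly when $h_N=g_N$ and $h_P=g_P$. The open sets $\{g_N>0\}$ and $\{g_P>0\}$ are disjoint, so the last inequality in (2) is redundant.

On $\{g_N>0\}$ we have $dg_P=0$ and $dg_N=\mu_1-\mu_0$, and hence $\rho=\omega$. By (9) and (C1),

$$
V(g_N)+\omega\{g_N>0\}=\mu_0\{g_N>0\}.
$$

The same identity holds for $g_P$. Theorem 1 now gives the rectangle, the interval, and the criterion for identification.

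Under rank preservation, $Y_x=Q_x(U)$ for one uniform variable $U$, and Assumption 3 holds. If $g_N(Y_0)>0$, then $F_1(Y_0)>U=F_1(Y_1)$, so $Y_1<Y_0$. Thus $r_N$ takes its largest possible value, $\mu_0\{g_N>0\}$. ∎

### Proof of Theorem 6

*Validity.* We have $\text{N-AEA}(\kappa)=\bar N/\bar r_N$. Averaging (14) gives

$$
\bar D(\lambda)\le\bar N-\lambda\bar r_N\le\bar C(\lambda),
$$

and all terms are finite by integrability. This proves (8).

*Selecting joint laws.* Consider a shift, and let $\lambda$ exceed the lower bound in (8). Choose $0<\varepsilon<-\bar D(\lambda)$. Outside the treatment domain, assign $Y_x$ any fixed atomless integrable law.

Consider the triples $(x,w,\gamma)$ in which $\gamma$ couples the laws of $Y_x$ and $Y_{x+d}$ given $w$ and satisfies $N-\lambda r_N\le D(\lambda)+\varepsilon$. They form a Borel set whose sections over $(x,w)$ are nonempty by (14). By the Jankov–von Neumann theorem, such a set has a universally measurable selection [Kechris, 1995, Theorem 18.1]. The selection agrees with a Borel map outside a Borel null set for the law of $(X^{\pi_0},W)$. On that null set, use the product coupling. We obtain a Borel family $\gamma_{x,w}$ with the correct marginals everywhere.

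*Realizing them in one SCM.* Let $U_Y=(U_j)_{j\in\mathbb Z}$ be independent uniform variables, independent of all other exogenous variables. Every real number can be written uniquely as $x+jd$ with $x\in[0,|d|)$ and $j\in\mathbb Z$.

Given $w$ and such an $x$, generate $Y_x$ from $U_0$ by its quantile function. For $j\ge1$, generate $Y_{x+jd}$ from $Y_{x+(j-1)d}$ and $U_j$, using the conditional quantile function of $\gamma_{x+(j-1)d,w}$. For $j\le-1$, generate $Y_{x+jd}$ from $Y_{x+(j+1)d}$ and $U_j$, using the reverse conditional quantile function of $\gamma_{x+jd,w}$.

This defines a measurable $f_Y$ under which $(Y_z,Y_{z+d})$ has conditional law $\gamma_{z,w}$ for every real $z$. The SCM satisfies Assumption 1 and reproduces the observed distribution. In it,

$$
\bar N-\lambda\bar r_N\le\bar D(\lambda)+\varepsilon<0 .
$$

Hence $\bar r_N>0$ and $\text{N-AEA}(\kappa)<\lambda$, so the lower bound is sharp.

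If $\lambda\ge0$ is below the upper bound, then $\bar C(\lambda)>0$. The same construction with nearly maximizing joint laws gives $\bar N-\lambda\bar r_N>0$. Then $\bar N>0$, so $\bar r_N>0$ and $\text{N-AEA}(\kappa)>\lambda$. ∎

### Proof of Proposition 1

*Existence of a solution.* The estimated distribution functions have countably many jumps, so $\hat D$ is continuous by dominated convergence. Also $\hat D(0)=\int\hat g_N\,dy\ge0$.

Inequality (10) does not require atomless marginals. Applied with the treatments exchanged to any coupling of the estimated marginals, it gives $\hat D(R)\le N-R(1-r_P)\le0$. Thus $\hat D$ has a zero in $[0,R]$.

*Lower bound.* We have $\|\hat g_P-g_P\|_\infty\le2\varepsilon$ and $|\hat\tau-\tau|\le2R\varepsilon$. For $\lambda\le R$, it follows that

$$
|\hat D(\lambda)-D(\lambda)|\le2\varepsilon(R+\lambda)+2R\varepsilon\le6R\varepsilon .
$$

Let $\lambda^*$ be the zero of $D$, and let $\hat\lambda\in[0,R]$ be a zero of $\hat D$. By (15), $m_N|\hat\lambda-\lambda^*|\le|D(\hat\lambda)|\le6R\varepsilon$.

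*Upper bound.* Since $\int_0^1|\hat Q_x-Q_x|\,dv=\int|\hat F_x-F_x|\,dy\le R\varepsilon$, we have $\|\hat\Psi-\Psi\|_\infty\le2R\varepsilon$. Both functions are $R$-Lipschitz and vanish at zero. Moreover, $|\hat m_N-m_N|\le2\varepsilon$, so $\hat m_N>0$. Therefore

$$
\left|\frac{\hat\Psi(\hat m_N)}{\hat m_N}-\frac{\Psi(m_N)}{m_N}\right|
\le\frac{R\,|\hat m_N-m_N|+|\hat\Psi(\hat m_N)-\Psi(m_N)|}{m_N}\le\frac{6R\varepsilon}{m_N}.
$$

This completes the proof. ∎
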